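# Diffusion Mechanism under Convex Dissimilarities: Connectivity of Log-Concave Subclasses in Every Norm and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion residual networks smooth features along a nearest neighbor graph, and their analysis assumes that each convex subclass of the data is connected in this graph. We prove a guarantee for this assumption that involves neither the dimension nor a metric.

Draw $n$ independent points from a log-concave distribution, and rank neighbors by any fixed continuous symmetric dissimilarity that has jointly convex sublevel sets and no ties. Every norm qualifies, as do the Hellinger, Jensen–Shannon, Wasserstein and Bray–Curtis dissimilarities between histograms. If $k\ge C\log^2 n$, then with high probability the $k$-nearest neighbor graph is connected, and its Laplacian, divided by $k$, has spectral gap at least $c\,(k/(n\log n))^2$. The constants are absolute, and both bounds are optimal in the worst case up to logarithmic factors. Connectivity can fail even for $k=\lfloor n/3\rfloor$ without symmetry, or with convexity in each argument only.

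Consequently, for separated log-concave subclasses with no edges between them, pure diffusion increases the distance-diameter ratio at an exponential rate that is uniform over all dimensions and all such dissimilarities.

## 1 Introduction

A residual network [2] moves each sample independently of the others. When labels are scarce it helps to let the samples interact, and Wang, Dou, Bao and Shi [1] achieve this by placing graph diffusion layers between the residual blocks. Their analysis of the resulting Diff-ResNet has three steps. Diffusion shrinks each subclass of the data, so the ratio of distances to diameters grows. A large ratio allows the subclasses to be separated by parallel hyperplanes. A small residual network then makes the classes linearly separable.

The first step is conditional: each convex subclass must form a connected component of the nearest neighbor graph. To support this, [1] appeals to the logarithmic connectivity threshold for uniform points in a square [3]. The image features in [1], however, have dimension 512 or 640. The standard proofs of connectivity cover the data by small cells and find a sample in each, which takes exponentially many samples in the dimension.

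The choice of distance raises a second problem. Features are often compared after a power transform [22], histograms by divergences or transport costs [23], and signals in non-Euclidean norms. Some of these dissimilarities do not satisfy the triangle inequality. One would like to know whether convexity of a subclass keeps its graph connected, or whether an unfortunate dissimilarity can split it.

We show that convexity is enough, provided that the dissimilarity is also convex and symmetric. Our contributions are the following.

- We prove an isoperimetric inequality for neighbor ranks. It holds for every log-concave distribution and every continuous, symmetric, tie-free dissimilarity with jointly convex sublevel sets (Theorem 1).
- Under the same assumptions, $O(\log^2 n)$ neighbors connect an independent sample of size $n$. We also bound every cut and the spectral gap, with absolute constants (Theorem 2). When different subclasses share no edges, this gives a rate for the diffusion mechanism (Proposition 1).
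- We show that these worst-case bounds are optimal up to logarithmic factors, and that symmetry and joint convexity are both needed (Proposition 2).

Section 2 reviews related work, and Section 3 recalls the model. Section 4 states the results, Section 5 gives examples and counterexamples, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Diffusion Mechanism

Graph diffusion underlies classical semi-supervised learning [20] and several network architectures [1], [21]. The closest result of this kind is Proposition 1 of [1]. It takes connectivity as a hypothesis and obtains exponential growth of the distance-diameter ratio at an unspecified rate.

### 2.2 Nearest Neighbor Graphs

For uniform points in a square, connectivity requires $\Theta(\log n)$ neighbors [4], [3], and the threshold has a critical constant [5]. Brito et al. [6] and Maier, Hein and von Luxburg [7] treat Euclidean clusters in fixed dimension $d$. The sufficient condition in [7] contains the factor $4^{d+1}$ and a ratio of density bounds. Chaudhuri et al. [9] need only about $d\log n$ neighbors for cluster trees, using an enlarged graph and a sufficiently dense sample.

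Von Luxburg, Radl and Hein [8, Theorem 7] prove a spectral gap of order at least $(k/n)^{2/d}$, with constants that depend on the dimension, the domain and the density. Calder and García Trillos [10] prove spectral convergence on a fixed manifold. In those settings their rates are better than our worst-case rate. In growing dimension, Liu et al. [11] prove expansion for threshold graphs on the sphere. We know of no earlier dimension-free guarantee for general norms or for non-metric dissimilarities.

### 2.3 Localization and Random Contraction

Our geometric argument uses localization, developed by Lovász and Simonovits [12] among others, in the form proved by Klartag [13]. It does not use the recent solution of the Kannan–Lovász–Simonovits conjecture [14].

The sampling argument adapts two known ideas. One is the random contraction of Ghaffari, Nowicki and Thorup [15], which tends to preserve a small cut. The other is the merging of components by fresh batches of vertices, as in Censor-Hillel et al. [16].

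## 3 Diffusion on Neighbor Graphs

### 3.1 The ODE Formulation

Diff-ResNet discretizes the system

$$
\dot x_i(t)=f(x_i(t),\theta(t))-\gamma\sum_j w_{ij}\,(x_i(t)-x_j(t)),\qquad x_i(0)=x_i. \tag{1}
$$

Here $f$ is a trainable convection field and $\gamma>0$. The weights are computed once from the inputs. As in Proposition 1 of [1], we analyze the diffusion by setting $f=0$.

### 3.2 The Graph

Let $\Psi(x,y)$ be a dissimilarity. The $k$ nearest neighbors of $x_i$ are the $k$ other points $x_j$ with the smallest values of $\Psi(x_i,x_j)$. The graph $G_k$ joins $i$ and $j$ if at least one of the two points is among the $k$ nearest neighbors of the other.

For a vertex set $Z$, let $e(Z)$ be the number of edges with exactly one end in $Z$. The spectral gap is

$$
\lambda(G_k)=\min\Big\{\frac1k\sum_{\{i,j\}\in G_k}(v_i-v_j)^2:\ \sum_i v_i=0,\ \sum_i v_i^2=1\Big\}.
$$

We allow any symmetric nonnegative weights with $w_{ij}\ge w_0/k$ on the edges of $G_k$, where $w_0>0$.

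**Remark 1.** Self-tuned Gaussian weights, like those in the few-shot experiments of [1], have this property. Keep $2k$ entries in each row, and use the distance to the $k$-th neighbor as the bandwidth. Normalize symmetrically by the row sums, then average the matrix with its transpose. This gives $w_0=1/(4e)$.

## 4 Analysis of Diffusion Mechanism

Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

### 4.1 Convex Data Assumption

We describe a subclass by a probability measure $\mu$ and a dissimilarity $\Psi$, both fixed before the sample is drawn.

**(A) (Log-concavity)** The measure $\mu$ has a log-concave density on $\mathbb R^d$, $d\ge1$. We write $\Omega$ for the interior of its support.

**(B) (Symmetry and joint convexity)** The function $\Psi:\Omega\times\Omega\to\mathbb R$ satisfies $\Psi(x,y)=\Psi(y,x)$, and each set $\{(x,y):\Psi(x,y)\le \ell\}$ is convex.

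**(C) (No ties)** The function $\Psi$ is continuous, and $\mu\{y:\Psi(x,y)=\ell\}=0$ for all $x\in\Omega$ and $\ell\in\mathbb R$.

Assumption (A) includes Gaussians and uniform distributions on convex bodies. A lower-dimensional distribution is treated inside its affine hull. There is no condition on the covariance or on the relation between $n$ and $d$.

### 4.2 Theoretical Analysis

For $0<p<1$, let $B_p(x)$ be the sublevel set of $\Psi(x,\cdot)$ that has mass $p$. It is the population version of the $pn$ nearest neighbors of $x$.

**Definition.** Fix $p\le1/4$ and a Borel set $A\subset\Omega$. A point $x\in A$ is *exposed* if $\mu(B_{2p}(x)\setminus A)\ge p/4$. A point $x\in\Omega\setminus A$ is *exposed* if $\mu(B_{2p}(x)\cap A)\ge p/4$.

**Theorem 1 (Isoperimetry for neighbor ranks).** *Assume (A)–(C). If $0<p\le1/4$ and $p\le\mu(A)\le1-p$, then the exposed points have mass at least*

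$$
10^{-5}\,\frac{p}{\log(1/p)}.
$$

Here is the idea of the proof. We raise a threshold on $\Psi$ until both sides of the cut contain some points whose neighborhoods have mass $p$. By symmetry, these points are common neighbors of whole segments of other points. Convexity carries such a segment to the boundary of the cut. Along it, the common neighbors prevent the neighborhoods from changing quickly, so a piece of the segment sees both sides.

**Remark 2.** The usual route to such a bound is to show that all nearby points have overlapping neighborhoods [12]. No uniform estimate of this kind holds here. Take the uniform measure on $(-1,1)\times(0,100)$, a small $\epsilon>0$, and

$$
\Psi(x,y)=\max\{x_2+|x_1-\epsilon y_1|,\ y_2+|y_1-\epsilon x_1|\}.
$$

Let $p\le1/50$ and $x_2\ge10$. Then $B_p(x)$ lies in $\{y_1\ge1/2\}$ when $x_1>\epsilon$, and in $\{y_1\le-1/2\}$ when $x_1<-\epsilon$. The proof has to locate a part of the boundary where such jumps cannot occur.

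Our main result transfers Theorem 1 to the sample.

**Theorem 2 (Connectivity and spectral gap).** *Assume (A)–(C). Let $x_1,\dots,x_n$ be independent with law $\mu$, where $n\ge2$ and $C\log^2n\le k<n$. With probability at least $1-\exp(-ck/\log n)$, every vertex set $Z$ of $G_k$ with $|Z|\le n/2$ satisfies*

$$
e(Z)\ge c\,k\,\min\Big\{|Z|,\ \frac{k}{\log n}\Big\}. \tag{2}
$$

*On this event $G_k$ is connected, and*

$$
\lambda(G_k)\ge c\Big(\frac{k}{n\log n}\Big)^2. \tag{3}
$$

There are too many cuts for a union bound. We instead contract most of the sample into blocks, and use Theorem 1 to show that the remaining points link the blocks with overwhelming probability. A sparse cut would survive the same procedure too often.

We now return to (1). Let $S_1,\dots,S_M$ be convex sets with Euclidean diameters at most $D$ and mutual distances at least $L>0$. Let $L(t)$ be the least distance between points of different subclasses at time $t$. Let $D(t)$ be twice the largest distance from a point to the sample mean of its subclass.

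**Proposition 1.** *Suppose that each subclass consists of more than $k$ and at most $n$ independent points from a distribution on $S_m$, and that (A)–(C) hold for each subclass. Let $k\ge C\log^2n$. Suppose that the weights are symmetric and nonnegative, vanish between subclasses, and are at least $w_0/k$ on the $k$-nearest neighbor graph of each subclass. Then, with probability at least $1-M\exp(-ck/\log n)$, the solution of (1) with $f=0$ satisfies*

$$
\frac{L(t)}{D(t)}\ \ge\ \frac{L}{2\sqrt n\,D}\exp\Big(c\,\gamma w_0\Big(\frac{k}{n\log n}\Big)^2t\Big)\qquad\text{for all }t\ge0.
$$

This bounds the time needed to reach the ratio required by Theorem 2 of [1]. Moreover, once $L(t)>D(t)$, one labeled point per subclass suffices: the nearest labeled point classifies the whole sample correctly.

## 5 Examples

### 5.1 Admissible Dissimilarities

Suppose that $\Psi=\Phi/\Theta$, where both functions are symmetric, $\Theta$ is concave and positive, and $\Phi$ is convex, zero on the diagonal and positive elsewhere. Then (B) and (C) hold. Indeed, both functions are continuous on the open set $\Omega\times\Omega$, and $\Phi-\ell\Theta$ is convex for $\ell\ge0$. For $\ell>0$ and fixed $x$, this function is negative at $y=x$, so its zeros lie on the boundary of a convex set. For $\ell=0$ its only zero is $y=x$.

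Theorem 2 therefore covers the following cases, among others.

| Data | Dissimilarity |
|---|---|
| Vectors or matrices | Any norm of $x-y$ |
| Positive vectors | Squared Hellinger distance $\sum_j(\sqrt{x_j}-\sqrt{y_j})^2$ |
| Positive histograms | Jensen–Shannon or symmetrized Kullback–Leibler divergence |
| Histograms | Optimal transport cost for a fixed ground metric |
| Positive vectors | Bray–Curtis dissimilarity $\sum_j\lvert x_j-y_j\rvert/\sum_j(x_j+y_j)$ |

The second row gives the Euclidean graph after a square-root transform. An increasing function of $\Psi$ defines the same graph, which also covers the weighted Jaccard distance.

**Remark 3.** Theorem 2 extends to the norm of a separable Banach space. Assume that all finite-dimensional continuous linear images of $\mu$ are log-concave, as they are for a Gaussian measure, and that ties have probability zero. Write $\|x\|=\sup_j|u_j(x)|$ with continuous linear functionals $u_j$. Apply the theorem to $(u_1,\dots,u_q)$ with the maximum norm. Almost surely these graphs equal $G_k$ for all large $q$, so the probability bound passes to the limit.

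### 5.2 Limits of the Theory

**Proposition 2.** *Let $\mu$ be uniform on $(-1,1)$.*

1. *Let $\Psi(x,y)=|x-y|$. Then $\lambda(G_k)\le16(k/n)^2$, and some set of $\lfloor n/2\rfloor$ vertices has $e(Z)\le k^2$. If $k\le0.7\log n$, then $G_k$ is disconnected with probability tending to one.*
2. *Let $\epsilon=n^{-2}$, and let $\Psi$ be either $|x-\epsilon y|$ or $\epsilon(x^2+y^2)-2xy$. With probability tending to one, $G_k$ is disconnected for all $k\le n/3$.*

Both functions in the second part satisfy (C). The first is jointly convex but not symmetric. The second is symmetric and convex in each argument, but violates joint convexity.

## 6 Conclusion

For log-concave subclasses and dissimilarities satisfying (B) and (C), the connectivity needed by the diffusion mechanism holds with $O(\log^2n)$ neighbors in every dimension. The worst-case rate of diffusion is that of an interval, up to logarithmic factors.

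We have not determined whether $O(\log n)$ neighbors suffice in this generality. Our constants are large and do not justify a particular small choice such as eight neighbors. Edges between subclasses and the training of the convection field are outside the analysis.

## References

[1] T. Wang, Z. Dou, C. Bao, and Z. Shi, "Diffusion mechanism in residual neural network: Theory and applications," arXiv:2105.03155.

[2] K. He, X. Zhang, S. Ren, and J. Sun, "Deep residual learning for image recognition," *CVPR*, 2016.

[3] P. Balister, B. Bollobás, A. Sarkar, and M. Walters, "Connectivity of random k-nearest-neighbour graphs," *Adv. Appl. Probab.*, vol. 37, 2005.

[4] F. Xue and P. R. Kumar, "The number of neighbors needed for connectivity of wireless networks," *Wireless Networks*, vol. 10, 2004.

[5] P. Balister, B. Bollobás, A. Sarkar, and M. Walters, "A critical constant for the k nearest neighbour model," arXiv:0708.4007.

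[6] M. Brito, E. Chávez, A. Quiroz, and J. Yukich, "Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection," *Statist. Probab. Lett.*, vol. 35, 1997.

[7] M. Maier, M. Hein, and U. von Luxburg, "Optimal construction of k-nearest neighbor graphs for identifying noisy clusters," *Theoret. Comput. Sci.*, vol. 410, 2009.

[8] U. von Luxburg, A. Radl, and M. Hein, "Hitting and commute times in large graphs are often misleading," arXiv:1003.1266.

[9] K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg, "Consistent procedures for cluster tree estimation and pruning," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[10] J. Calder and N. García Trillos, "Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs," *Appl. Comput. Harmon. Anal.*, vol. 60, 2022.

[11] S. Liu, S. Mohanty, T. Schramm, and E. Yang, "Local and global expansion in random geometric graphs," *STOC*, 2023.

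[12] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures Algorithms*, vol. 4, 1993.

[13] B. Klartag, "Needle decompositions in Riemannian geometry," *Mem. Amer. Math. Soc.*, vol. 249, 2017; arXiv:1408.6322.

[14] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474.

[15] M. Ghaffari, K. Nowicki, and M. Thorup, "Faster algorithms for edge connectivity via random 2-out contractions," *SODA*, 2020.

[16] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn, "Tight bounds on vertex connectivity under sampling," *ACM Trans. Algorithms*, vol. 13, 2017.

[17] A. Prékopa, "Logarithmic concave measures with application to stochastic programming," *Acta Sci. Math. (Szeged)*, vol. 32, 1971.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

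[19] F. Chung, *Spectral Graph Theory*. AMS, 1997.

[20] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," *ICML*, 2003.

[21] B. Chamberlain et al., "GRAND: Graph neural diffusion," *ICML*, 2021.

[22] Y. Hu, V. Gripon, and S. Pateux, "Leveraging the feature distribution in transfer-based few-shot learning," *ICANN*, 2021.

[23] Y. Rubner, C. Tomasi, and L. Guibas, "The earth mover's distance as a metric for image retrieval," *Int. J. Comput. Vis.*, vol. 40, 2000.

## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

Write

$$
K_\ell(x)=\{y\in\Omega:\Psi(x,y)\le\ell\},\qquad m_\ell(x)=\mu(K_\ell(x)).
$$

By (B), these sets are convex, $y\in K_\ell(x)$ if and only if $x\in K_\ell(y)$, and

$$
(1-s)K_\ell(x)+sK_\ell(x')\subset K_\ell((1-s)x+sx'),\qquad 0\le s\le1. \tag{4}
$$

Prékopa's theorem [17] gives, for nonempty convex sets $X$ and $Y$,

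$$
\mu((1-s)X+sY)\ge\mu(X)^{1-s}\mu(Y)^s. \tag{5}
$$

In particular, $m_\ell$ is log-concave on $\Omega$.

By (C) and dominated convergence, $m_\ell(x)$ is continuous in $(\ell,x)$. It is strictly increasing in $\ell$ wherever its value lies in $(0,1)$, because $\Omega$ is connected and its nonempty open subsets have positive mass. Hence $m_\ell(x)=p$ has a unique solution $\ell=r(x)$, the function $r$ is continuous, and $B_p(x)=K_{r(x)}(x)$. Dominated convergence also shows that $x\mapsto\mu(A\cap B_p(x))$ is continuous for every Borel set $A$.

A *needle* is a probability measure with a positive log-concave density on an open, possibly unbounded, segment in $\Omega$.

**Lemma 1 (Localization).** *Let $u$ be a bounded Borel function with $\int u\,d\mu=0$. Then $\mu$ is a mixture of probability measures $\nu$, each a needle or a point mass, such that $\int u\,d\nu=0$.*

For $d=1$, the measure $\mu$ is itself a needle. For $d\ge2$, apply [13, Theorem 1.2] to Lebesgue measure on $\Omega$ and to $u$ times the density of $\mu$. Then multiply each resulting measure by that density and normalize.

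### A.2 Anchored Points

Fix a needle $\nu$ with density $\varphi$, and identify its line with $\mathbb R$. Fix a level $\ell_0$ and numbers $\alpha>0$ and $0<\delta\le1/2$. Call a point $w$ of the needle *anchored* if there is $\tau>0$ such that

$$
\tau\varphi(w\pm\tau)\ge\frac\alpha3\ \text{ for both signs},\qquad
\mu\big(K_{\ell_0}(w-\tau)\cap K_{\ell_0}(w+\tau)\big)\ge\delta. \tag{6}
$$

**Lemma 2.** *The anchored points form an interval $\mathcal A$, possibly empty. For every Borel set $H\subset\Omega$,*

$$
\int_{\mathbb R\setminus\mathcal A}\mu(H\cap K_{\ell_0}(y))\,d\nu(y)\le4\alpha\mu(H)+\delta. \tag{7}
$$

*Proof.* The functions $\tau\varphi(w\pm\tau)$ are log-concave in $(w,\tau)$. By (4) and (5), so is the mass in (6). Thus (6) defines a convex set of pairs, whose projection $\mathcal A$ is an interval.

For $x\in\Omega$, the set $K_{\ell_0}(x)$ meets the needle in an interval $I_x$. Say that $y\in I_x$ is *deep for $x$* if $I_x$ has $\nu$-mass at least $2\alpha$ on each side of $y$. The other points of $I_x$ have total mass at most $4\alpha$.

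Let $F$ be the distribution function of $\nu$. The function $\varphi\circ F^{-1}$ is nonnegative and concave on $(0,1)$, since its derivative is $(\log\varphi)'\circ F^{-1}$. If $y$ is deep for $x$, then $2\alpha\le F(y)\le1-2\alpha$. Concavity therefore gives

$$
\tfrac12\varphi(y)\le\varphi\le\tfrac32\varphi(y)\quad\text{on }F^{-1}\big([F(y)-\alpha,\,F(y)+\alpha]\big).
$$

This interval is contained in $I_x$. By the upper bound it contains $y\pm\tau$, where $\tau=2\alpha/(3\varphi(y))$. By the lower bound, $\tau\varphi(y\pm\tau)\ge\alpha/3$.

The number $\tau$ does not depend on $x$. By symmetry, every $x$ for which $y$ is deep belongs to $K_{\ell_0}(y-\tau)\cap K_{\ell_0}(y+\tau)$. If $y\notin\mathcal A$, these $x$ must therefore have mass less than $\delta$.

The left side of (7) is the $\mu\otimes\nu$-mass of the pairs with $x\in H$ and $y\in I_x\setminus\mathcal A$. The deep pairs contribute at most $\delta$, and the others at most $4\alpha\mu(H)$. ∎

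**Lemma 3.** *Let $(w,\tau)$ satisfy (6). Put*

$$
\eta=\frac{\log(8/7)}{\log(1/\delta)},\qquad J=[w-\eta\tau,\,w+\eta\tau].
$$

*Each half of $J$ has $\nu$-mass at least $\eta\alpha/3$. For all $\ell\ge\ell_0$ and $y\in J$,*

$$
\mu(K_\ell(y)\cap K_\ell(w))\ge\tfrac78m_\ell(w),\qquad m_\ell(y)\le\tfrac87m_\ell(w). \tag{8}
$$

*Proof.* We have $\eta\le1$, and $\varphi\ge\alpha/(3\tau)$ on $[w-\tau,w+\tau]$ by log-concavity. This gives the first claim.

Let $X=K_{\ell_0}(w-\tau)\cap K_{\ell_0}(w+\tau)$. By (4), $X\subset K_\ell(w)$. Write $y=(1-s)w+s(w\pm\tau)$ with $0\le s\le\eta$. The set $(1-s)K_\ell(w)+sX$ lies in $K_\ell(y)$ by (4), and in $K_\ell(w)$ by convexity. By (5), its mass is at least

$$
m_\ell(w)^{1-s}\delta^s\ge m_\ell(w)\,\delta^\eta=\tfrac78m_\ell(w).
$$

This proves the first inequality in (8). Applying it to the point $2w-y$ gives

$$
m_\ell(w)^2\ge m_\ell(y)\,m_\ell(2w-y)\ge\tfrac78m_\ell(y)\,m_\ell(w).
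$$

Since $m_\ell(w)\ge\delta>0$, the second inequality follows. ∎

### A.3 The Exposed Set

Let $E$ be the set of exposed points. Put

$$
h=\frac{10^{-5}p}{\log(1/p)},\qquad\delta=\frac{hp}{8},
$$

and suppose for a contradiction that $\mu(E)\le h$.

**Step 1: choice of the level.** Define

$$
a(x)=\mu(A\cap B_p(x))/p,\qquad V_1=\{a>1/2\},\qquad V_2=\{a<1/2\}.
$$

Both $A\setminus V_1$ and $(\Omega\setminus A)\setminus V_2$ are contained in $E$. Hence $\mu(V_i)\ge p-h>h$ for $i=1,2$.

Let $\ell_i$ be the least level with $\mu(V_i\cap\{r\le\ell_i\})\ge h$. Exchanging $A$ with its complement if necessary, assume that $\ell_1\ge\ell_2$. Set

$$
\ell_0=\ell_1,\qquad Q=V_1\cap\{r<\ell_0\},\qquad Y_1=V_1\setminus Q,\qquad Y_2=V_2.
$$

The minimality of $\ell_1$ gives $\mu(Q)\le h$. Choose Borel sets $H_i\subset V_i\cap\{r\le\ell_0\}$ of mass exactly $h$.

For $x\in H_i$ we have $B_p(x)\subset K_{\ell_0}(x)$. Discarding $E\cup Q$ from the majority part of $B_p(x)$, we obtain

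$$
\mu(K_{\ell_0}(x)\cap Y_i)\ge p/2-2h\ge p/4.
$$

Define $g_i(y)=\mathbf 1_{Y_i}(y)\,\mu(H_i\cap K_{\ell_0}(y))$. Symmetry and Fubini's theorem give

$$
\Gamma_i:=\int g_i\,d\mu\ge hp/4,\qquad i=1,2. \tag{9}
$$

**Step 2: an inequality on each needle.** With $\eta$ as in Lemma 3, we claim that every needle satisfies

$$
\nu(E\cup Q)\ge\frac{\eta}{12h}\Big(\min_{i=1,2}\int g_i\,d\nu-\delta\Big). \tag{10}
$$

It suffices to prove $\nu(E\cup Q)\ge\eta\alpha/3$ for every $\alpha>0$ such that both integrals exceed $4\alpha h+\delta$.

For such an $\alpha$, inequality (7) provides anchored points $y_1\in Y_1$ and $y_2\in Y_2$. Moving from $y_1$ toward $y_2$, let $w$ be the first point with $a(w)=1/2$. The segment from $y_1$ to $w$, with $w$ removed, lies in $V_1$. The point $w$ is anchored by Lemma 2. Take $J$ from Lemma 3, and let $\ell=\max\{\ell_0,r(w)\}$.

Suppose first that $r\ge\ell$ at some point of $J$. At that point $m_\ell\le p$, so (8) gives $m_\ell(w)\le8p/7$. Using (8) again, every $y\in J$ satisfies

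$$
m_\ell(y)\le2p,\qquad\mu(K_\ell(w)\setminus K_\ell(y))\le p/7.
$$

Thus $K_\ell(y)\subset B_{2p}(y)$. Since $B_p(w)\subset K_\ell(w)$, the set $B_{2p}(y)$ contains all of $B_p(w)$ except for mass at most $p/7$. But $B_p(w)$ has mass $p/2$ on each side of the cut. Hence $J\subset E$.

Suppose instead that $r<\ell$ throughout $J$. Then $r(w)<\ell$, so $\ell=\ell_0$. Since $r(y_1)\ge\ell_0$, the point $y_1$ lies outside $J$. The half of $J$ facing $y_1$, with $w$ removed, therefore lies in $V_1\cap\{r<\ell_0\}=Q$.

In both cases $\nu(E\cup Q)\ge\eta\alpha/3$, which proves (10).

**Step 3: averaging.** Apply Lemma 1 to $u=g_1/\Gamma_1-g_2/\Gamma_2$. On each resulting measure, $\int g_i\,d\nu=\Gamma_i\xi_\nu$ for a common number $\xi_\nu\ge0$ whose average is one.

The sets $Y_1$ and $Y_2$ are disjoint, so $\xi_\nu=0$ for the point masses, and (10) holds for them too. Averaging (10) and using (9), we find

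$$
2h\ge\mu(E\cup Q)\ge\frac{\eta}{12h}\Big(\frac{hp}4-\frac{hp}8\Big)=\frac{\eta p}{96}.
$$

Therefore $h\log(1/\delta)\ge p\log(8/7)/192>p/1500$. On the other hand, $\log(1/p)\ge1$, and the definitions of $h$ and $\delta$ give

$$
h\log(1/\delta)\le10^{-5}\big(3+\log(8\cdot10^5)\big)\,p<p/5000.
$$

This contradiction proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### B.1 Random Contraction

An edge *crosses* a vertex set $Z$ if it has exactly one end in $Z$. Call $Z$ *$\beta$-stable* if, at every vertex of the graph, at most a fraction $\beta$ of the incident edges cross $Z$.

**Lemma 4.** *A graph of minimum degree at least $\kappa>0$ has a random partition into blocks of size greater than $\kappa/8$ with the following property. Each $3/4$-stable set $Z$ is a union of blocks with probability at least $\exp(-7e(Z)/\kappa)$.*

*Proof.* Start from a forest with no edges, and visit the vertices in a fixed order. If the current component of $v$ has at most $\kappa/8$ vertices, join $v$ to a uniformly chosen neighbor outside that component. The final components are the blocks.

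If a block had $j\le\kappa/8$ vertices, each of them would have added an edge. A tree on $j$ vertices has only $j-1$ edges, so this is impossible.

Let $b_v\le3/4$ be the fraction of edges at $v$ that cross $Z$. When $v$ makes a choice, at least $7/8$ of its neighbors are available. Given the past, it thus adds a crossing edge with probability at most $8b_v/7\le6/7$. Since $1-s\ge e^{-3s}$ on $[0,6/7]$ and $\sum_vb_v\le2e(Z)/\kappa$, no crossing edge is added with probability at least $\exp(-48e(Z)/(7\kappa))$. ∎

### B.2 The Linking Experiment

Put $p=k/(4n)$. Let $G'$ join distinct $i$ and $j$ if $x_j\in B_{2p}(x_i)$ or $x_i\in B_{2p}(x_j)$, and write $e'(Z)$ for its cut sizes.

Call the sample *regular* if each $B_{2p}(x_i)$ contains between $k/3$ and $k$ other sample points. By Chernoff's bound this fails with probability at most $2ne^{-ck}$. For a regular sample, $G'\subset G_k$ and $G'$ has minimum degree at least $k/3$.

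Set

$$
\vartheta=\frac{10^{-5}}{\log n},\qquad R=\Big\lfloor\frac{\vartheta k}{100}\Big\rfloor,\qquad n_1=\Big\lceil\frac1{\vartheta p}\Big\rceil,\qquad n_2=\Big\lceil\frac1p\Big\rceil.
$$

For large $C$, the lower bound in Theorem 1 is at least $\vartheta p$, and

$$
R\ge\vartheta k/200,\qquad R(n_1+n_2)\le0.16\,n,\qquad\frac{n_2}{Rn_1}\le\frac{400}{k}. \tag{11}
$$

Consider the following experiment, whose auxiliary randomness is independent of the sample.

1. Divide the indices uniformly at random into $R$ rounds and a base $U$. Each round has $n_1$ *probes* and $n_2$ *targets*, and $U$ consists of all remaining indices.
2. Abort unless the induced graph $G'[U]$ has minimum degree at least $k/4$. Otherwise partition $U$ by Lemma 4 with $\kappa=k/4$. Each block has more than $k/32\ge R$ vertices. Its first $R$ vertices are its *representatives*, one for each round.
3. Order $U$ uniformly at random. The *parent* of any $x\in\Omega$ is the first base point in $B_{2p}(x)$. Let $\pi(x)$ be the block of this parent, or a fixed block if there is no parent.
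4. In each round, link $\pi(x)$ to $\pi(y)$ whenever a target $y$ lies in $B_{2p}(x)$ for a probe $x$. Also link the block of each representative $z$ of that round to $\pi(y)$ whenever a target $y$ lies in $B_{2p}(z)$.

Let $\mathcal F$ be the event that the experiment is not aborted and that the links from some set of at least $0.999R$ rounds fail to connect the blocks.

**Lemma 5.** $\Pr(\mathcal F)\le ne^{-R/20}$.

*Proof.* Condition on the division of the indices, the base points, the blocks and the ordering. The map $\pi$ is then fixed, and the probes and targets are independent with law $\mu$. Fix a set $I$ of rounds and reveal them one at a time.

Suppose that the links so far leave $q\ge2$ components. Fix one of them, and let $A$ be its preimage under $\pi$. We claim that the next round links it to another component with probability at least $1/8$.

- If $\mu(A)<p$, take this round's representative $z$ of a block in the component. Then $\mu(B_{2p}(z)\setminus A)\ge p$, and some target falls there with probability at least $1-e^{-1}$.
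- If $\mu(A)>1-p$, argue in the same way with a block outside the component.
- Otherwise Theorem 1 applies. Some probe is exposed with probability at least $1-e^{-1}$. Given this, some target falls in the opposite part of its neighborhood with probability at least $1-e^{-1/4}$. The product exceeds $1/8$.

If $j$ components are linked to others, the number of components drops by at least $j/2$. Each round thus multiplies the expectation of $q-1$ by at most $15/16$. So the rounds in $I$ fail to connect the blocks with probability at most $ne^{-|I|/16}$.

There are at most $(1000e)^{R/1000}\le e^{0.008R}$ sets $I$ of size at least $0.999R$. A union bound finishes the proof. ∎

Let $\varepsilon=10^{-7}$. Call a regular sample *bad* if $G'$ has a nonempty proper $2/3$-stable set $Z$ with $e'(Z)\le\varepsilon kR$.

**Lemma 6.** *Conditionally on any bad sample, $\mathcal F$ has probability at least $\frac14e^{-28\varepsilon R}$.*

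*Proof.* Fix the sample and the set $Z$. Let $\rho=|U|/n\ge0.84$. Chernoff's bounds also hold for sampling without replacement [18]. Thus, with probability at least $1-3ne^{-ck}\ge1/2$, every vertex $i$ has

- at least $k/4$ other base points in $B_{2p}(x_i)$;
- at most $1.1\rho\deg_{G'}(i)$ neighbors in $U$;
- at least $0.3\rho\deg_{G'}(i)$ neighbors in $U$ on its own side of the cut.

Fix such a base. The experiment is not aborted, every probe and target has a parent, and both sides of the cut meet $U$. Since $0.3/1.1>1/4$, the set $Z\cap U$ is $3/4$-stable in $G'[U]$. By Lemma 4, it is a union of blocks with probability at least $e^{-28\varepsilon R}$. Fix such blocks. The ordering of $U$ and the assignment of the remaining indices are still uniform.

Call a round *spoiled* if a crossing edge of $G'$ joins one of its probes or targets to its parent, or joins one of its targets to one of its probes or representatives. We bound the expected number of spoiled rounds edge by edge, using (11).

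A given edge between the base and its complement is a parent edge with probability at most $4/k$. It joins a representative and a target of the same round with probability at most $400/k$. A given edge with both ends outside the base joins a probe and a target of the same round with probability at most $800/k$. The expected number of spoiled rounds is therefore at most

$$
800\,e'(Z)/k\le800\,\varepsilon R.
$$

By Markov's inequality, with probability at least $1/2$ there are at most $R/1000$ spoiled rounds. Every link from an unspoiled round is realized by a path with no crossing edge, so it joins blocks on the same side of the cut. Both sides contain blocks, and hence $\mathcal F$ occurs. ∎

### B.3 Cuts and Spectral Gap

Lemmas 5 and 6 give

$$
\Pr(\text{the sample is bad})\le4n\,e^{28\varepsilon R-R/20}\le4n\,e^{-R/25}.
$$

Since $R\ge\vartheta k/200$ and $k\ge C\log^2n$, the sample is regular and not bad with probability at least $1-\exp(-ck/\log n)$. We work on this event.

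Let $0<|Z|\le n/2$, and suppose that $e'(Z)<k|Z|/9$. As long as some vertex has more than $2/3$ of its edges crossing, move it to the other side. Each move lowers the cut size by more than $k/9$, so there are fewer than $|Z|$ moves. The resulting set is nonempty, proper and $2/3$-stable, and its cut size therefore exceeds $\varepsilon kR$. The same then holds for $e'(Z)$. In all cases,

$$
e(Z)\ge e'(Z)\ge\min\{k|Z|/9,\ \varepsilon kR\},
$$

which proves (2).

In particular, $e(Z)\ge\phi k|Z|$ whenever $|Z|\le n/2$, where $\phi=ck/(n\log n)\le1$. Each vertex selects only $k$ neighbors, so $G_k$ has at most $k|Z|$ edges inside $Z$. The sum of the degrees in $Z$ is thus at most $2k|Z|+e(Z)$. It follows that $G_k$ has conductance at least $\phi/(2+\phi)\ge\phi/3$.

Cheeger's inequality [19] bounds the gap of the normalized Laplacian below by half the square of the conductance. As all degrees are at least $k$, every vector $v$ with $\sum_iv_i=0$ satisfies

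$$
\sum_{\{i,j\}\in G_k}(v_i-v_j)^2\ge\frac{\phi^2}{18}\min_{b\in\mathbb R}\sum_i\deg(i)(v_i-b)^2\ge\frac{k\phi^2}{18}\sum_iv_i^2.
$$

This proves (3). ∎

## Appendix C: Proof of Proposition 1

Apply Theorem 2 to each subclass and take a union bound. Let $\mathcal L$ be the Laplacian of the weights. It is block diagonal, and each block has spectral gap at least $w_0\lambda_0$, where $\lambda_0=c(k/(n\log n))^2$.

The solution operator $e^{-\gamma t\mathcal L}$ is block diagonal, symmetric and stochastic. It preserves the mean $\bar x_m$ of each subclass, and it keeps the points of that subclass in the convex set $S_m$. Hence $L(t)\ge L$. Summing over the points of subclass $m$,

$$
\sum_i\|x_i(t)-\bar x_m\|_2^2\le e^{-2\gamma w_0\lambda_0t}\sum_i\|x_i-\bar x_m\|_2^2\le nD^2e^{-2\gamma w_0\lambda_0t}.
$$

Therefore $D(t)\le2\sqrt n\,De^{-\gamma w_0\lambda_0t}$. ∎

## Appendix D: Proof of Proposition 2

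**Part 1.** Number the points in increasing order. Every edge $\{i,j\}$ has $|i-j|\le k$, so at most $k^2$ edges leave the first $\lfloor n/2\rfloor$ vertices. There are at most $nk$ edges in all, so the test vector $v_i=i-(n+1)/2$ gives

$$
\lambda(G_k)\le\frac{12k^2}{n^2-1}\le16(k/n)^2.
$$

The $n-1$ consecutive spacings are distributed as independent standard exponential variables times a common random factor. If one spacing exceeds the total of the $k$ spacings before it and the $k$ after it, then no edge crosses it. For a given group of $2k+1$ spacings this has probability $4^{-k}$, and these events are independent for disjoint groups. Hence

$$
\Pr(G_k\text{ is connected})\le\exp\Big(-4^{-k}\Big\lfloor\frac{n-1}{2k+1}\Big\rfloor\Big).
$$

This tends to zero for $k\le0.7\log n$, because $0.7\log4<1$.

**Part 2.** The two dissimilarities rank neighbors identically, since

$$
|x-\epsilon y|^2=\epsilon\big(\epsilon(x^2+y^2)-2xy\big)+(1-\epsilon^2)x^2.
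$$

With probability tending to one, no sample lies in $[-\epsilon,\epsilon]$ and more than $n/3$ samples have each sign. Every positive point then selects the $k$ largest other points, and every negative point selects the $k$ smallest other points. For $k\le n/3$, no edge joins points of opposite signs. ∎
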